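# Radix-Sorted Coordinate Descent: Worst-Case Rates for Short Keys and Streamed Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Snap ML framework orders its coordinate updates by radix sorting random keys, and it streams large datasets through the GPU in batches. We determine the worst-case cost of these two choices for sequential, exact coordinate descent on a convex quadratic plus a separable convex term, under quadratic growth. The cost is measured as a slowdown relative to the standard rate of independent sampling.

For $n$ coordinates in one batch, with uniform $b$-bit keys stably sorted from the storage order, the slowdown is $\Theta(1+n^2/4^b)$. For $B\ge3$ fixed, equal batches, each swept once per epoch in cyclic order, the slowdown on quadratic objectives is $\Theta(nB+n^2/2^b)$. We then give two improvements for a single batch and $b\ge1$. Skewed keys achieve $\Theta(1+n/2^b)$, the best order possible for any key distribution. On quadratic objectives, sorting the previous epoch's order achieves $O(\log^2 n)$ even with one-bit keys.

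## 1 Introduction

The running time of a coordinate descent solver is the product of the time per epoch and the number of epochs. Systems research shortens the first factor, often by changing the order in which coordinates are visited. Such changes can lengthen the second.

Snap ML, by Dünner et al. [1], makes two of them. It obtains a permutation by drawing a 32-bit key for every coordinate and radix sorting the keys on the GPU. When the data does not fit on the device, it processes one batch after another and permutes only the resident batch. The convergence analysis in [1] sees neither choice, since it assumes that the local solver reaches a given relative accuracy. We ask how many epochs that accuracy requires. The closest earlier results are the following.

*Cyclic order.* Sun and Ye [2] showed that a fixed cyclic order can be $\Theta(n^2)$ times slower than independent sampling. This is the case of keys of length zero. Oswald and Zhou [3] give a slow example made of lines in the plane. Neither result says how much randomness removes the gap.

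*Uniform permutations.* Oswald and Zhou [3] bound the rate on general quadratics, with a loss that depends on the spectral norm. Lee and Wright [4] and Kim, Lee and Yun [5] obtain sharp results for Hessians like the one in [2]. Uniform permutations are also the subject of the recent preprint [6], whose theorems we have not compared with ours. They correspond to one batch with infinitely long keys, and we claim no novelty for that case.

*Card shuffling.* A stable sort of uniform $b$-bit keys is the inverse of $b$ riffle shuffles. By Bayer and Diaconis [7], it becomes close to uniform in total variation at $b\approx\frac32\log_2 n$. This gives no information about optimization with shorter keys.

*Bucketed solvers.* SySCD [8] has convergence guarantees for randomly sampled buckets of coordinates. That sampling model involves neither ties between keys nor a cyclic batch order.

We study objectives of the form

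$$F(\alpha)=\tfrac12\|A\alpha\|^2+\sum_{i=1}^n g_i(\alpha_i),\tag{1}$$

where the $g_i$ are closed, proper and convex, and $F$ has a minimizer. The columns $a_i$ of $A$ are nonzero and scaled to unit length. This form covers the local subproblems of [1], lasso, and the duals of $\ell_2$-regularized logistic regression and support vector machines.

**Contributions.**

- For one batch and uniform keys, we find the worst-case rate at every key width, up to universal constants. A constant slowdown needs $\log_2 n-O(1)$ bits, and this many suffice. Every missing bit costs a factor of four.
- For quadratic objectives and at least three batches, we find the worst-case rate jointly in $n$, $B$ and $b$. Here a missing bit costs only a factor of two, but no key width reduces the slowdown below order $nB$.
- For one batch, we find a key distribution of optimal order. For quadratic objectives, we show that reusing the previous order makes the slowdown polylogarithmic with one-bit keys.

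## 2 Pipeline Overview

We model the ordering in [1] by three stages. Throughout, $n\ge2$, and $c,C$ denote positive universal constants.

*Batches.* The coordinates are split once into $B$ consecutive batches of size $m=n/B$. An epoch processes batches $1,\dots,B$ in turn.

*Keys.* Each coordinate of the current batch receives a fresh, independent, uniform key in $\{0,\dots,2^b-1\}$. The batch is sorted by key. The sort is stable, so ties remain in storage order. We call the coordinates sharing a key a *run*.

*Updates.* The solver minimizes $F$ exactly along each coordinate of the batch, once, in the sorted order.

This model isolates the effect of the order. It omits the asynchrony, Newton steps and pseudo-random generator of the implementation.

### 2.1 Convergence Guarantees

Let $\varepsilon^{(T)}=F(\alpha^{(T)})-F^\star$ be the suboptimality after $T$ epochs, with $\varepsilon^{(0)}$ finite. We assume quadratic growth:

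$$F(\alpha)-F^\star\ge \frac1{2\kappa}\operatorname{dist}(\alpha,\arg\min F)^2\quad\text{whenever }F(\alpha)\le F(\alpha^{(0)}).\tag{2}$$

For $\mu$-strongly convex $g_i$ this holds with $\kappa=1/\mu$. The standard guarantee for independent sampling is then a constant-factor decrease every $O(1+\kappa)$ epochs [9].

**Definition 1 (slowdown).** The slowdown $S$ of an ordering rule is the infimum of all $s>0$ such that

$$\mathbb E\,\varepsilon^{(T)}\le 2\exp\Big(-\frac{T}{s(1+\kappa)}\Big)\varepsilon^{(0)}$$

for all $T$ and all instances, starting points and $\kappa$ satisfying (2). We define $S_{\rm quad}\le S$ in the same way, allowing only $g_i$ that are convex polynomials of degree at most two.

**Theorem 1 (one batch).** For $B=1$ and every $b\ge0$,

$$c\,(1+n^2/4^b)\le S_{\rm quad}\le S\le 9000\,(1+n^2/4^b).$$

If $n\ge C2^b$, the lower bound already holds for the ridge objectives with Hessian $\mathbf 1\mathbf 1^\top+\mu I$, as $\mu\to0$.

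These Hessians are invariant under permutations, so shuffling the stored data once does not avoid the lower bound.

**Theorem 2 (streamed batches).** For $B\ge2$ and every $b\ge0$,

$$\frac{nB}{8\pi^2}\le S_{\rm quad}\le144\,(nB+n^2/2^b).$$

For $B\ge3$ we also have $S_{\rm quad}\ge c\,(nB+n^2/2^b)$.

In both theorems, bits beyond $\log_2 m$ improve the slowdown by at most a constant factor. The 32-bit keys of [1] are therefore long enough for batches of up to $2^{32}$ coordinates. The fixed partition is the larger worst-case risk: with long keys, passing from one batch to two raises $S_{\rm quad}$ from $\Theta(1)$ to $\Theta(n)$.

## 3 Implementation Variants

The work of a radix sort grows with the key width, so it is natural to seek better rates from short keys. This section considers $B=1$ and $b\ge1$.

### 3.1 Skewed Keys

**Theorem 3.**

(a) Suppose the vector of $n$ keys is drawn in every epoch, independently of earlier epochs, from an arbitrary fixed distribution on $\{0,\dots,2^b-1\}^n$. Then
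$$S_{\rm quad}\ge \frac{n}{36\min\{2^b,n\}}.$$

(b) Let $2^b\le n$. Draw independent keys, giving each value except the largest probability $1/n$. Then $S\le36000\,n/2^b$.

Thus the best slowdown is, up to constants, the square root of the slowdown of uniform keys.

### 3.2 In-Place Sorting

The lower bound in Theorem 3 arises because every sort starts from the same storage order.

**Theorem 4.** Suppose each epoch stably sorts the *previous epoch's order* by fresh, independent, uniform $b$-bit keys. Then

$$S_{\rm quad}\le47\,\lceil(\log_2n)/b\rceil^2.$$

For $b=1$ the sort is a single stable partition of the index array. Keeping that array between epochs lowers $S_{\rm quad}$ from $\Theta(n^2)$ to $O(\log^2n)$.

## 4 Worst-Case Instances

We outline the lower-bound constructions here. Appendix A proves the upper bounds and Appendix B the lower bounds.

*One batch.* On the ridge instance of [2], each update moves a coordinate slightly toward the value of the coordinate updated just before it. That predecessor typically lies about $2^b$ places earlier in storage. The dynamics thus follow a random walk on a cycle of length $n$, with relaxation time of order $n^2/4^b$.

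*Streamed batches.* A system of lines in the plane with no common point lifts to a least-squares problem in three dimensions. The lifted problem is slow if the lines are far from concurrent, yet successive projections move the iterate very little.

We design a batch of nearly parallel lines whose angle and offset oscillate out of phase. Each run carries the iterate a little way along the lines, and these displacements add up over the $2^b$ runs. The batch acts as a conveyor: it moves the iterate a constant distance at cost $O(2^b/m)$. Placing $B$ conveyors around a regular polygon gives the term $n^2/2^b$.

## 5 Conclusions

For the sequential solver, we have found the worst-case effect of key width for one batch. On quadratic objectives, we have also found its joint effect with the batch count for $B\ge3$.

The lower bounds are obtained as $\kappa\to\infty$. Those in Theorems 2 and 3 use least-squares problems of rank at most three, which satisfy (2) but need not be strongly convex. We have not determined the rate for two batches with short keys, nor whether the logarithms in Theorem 4 are needed. The upper bounds of Theorems 2 and 4 are proved only for quadratic objectives.

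## Appendix A: Convergence Analysis

### A.1 Coordinate Updates

Fix the model $\alpha$ at the start of an epoch and define

$$\Psi_i(v)=\max_d\big\{-d\langle a_i,v\rangle-\tfrac12d^2-g_i(\alpha_i+d)+g_i(\alpha_i)\big\},\qquad\Phi_\alpha=\sum_i\Psi_i.$$

Let $d_i(v)$ be the maximizer. Coordinate $i$ is updated only once in the epoch. If the shared vector ($A$ times the current model) equals $v$ at that moment, the update lowers $F$ by exactly $\Psi_i(v)$. We call this the *gain* of the step. The new shared vector is $T_iv=v+d_i(v)a_i$.

The function $\Psi_i$ is the conjugate of a 1-strongly convex function, evaluated at $-\langle a_i,v\rangle$. It is therefore convex and 1-smooth, and taking $d=0$ shows that it is nonnegative. Hence $T_i=I-\nabla\Psi_i$ is nonexpansive, and

$$d_i(v)^2\le2\Psi_i(v),\tag{3}$$

$$\Psi_i(w)\le2\Psi_i(v)+\langle a_i,w-v\rangle^2,\tag{4}$$

$$\|T_iv-w\|^2\le\|v-w\|^2+2\Psi_i(w).\tag{5}$$

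Inequality (3) holds for every nonnegative 1-smooth function. Inequality (4) follows from smoothness and (3). For (5), expand the square and use convexity and (3).

**Quadratic instances.** With $G=\operatorname{diag}(g_i'')$, we have $F-F^\star=\frac12\delta^\top(A^\top A+G)\delta$, where $\delta=\alpha-\alpha^\star$. Stack $A$ on $G^{1/2}$, shift $\alpha^\star$ to zero, and rescale the columns to unit length. Exact coordinate minimization is unaffected by this change of variables.

For the nearest minimizer, the rescaled squared distance is $\|\delta\|^2+\delta^\top G\delta\le2(1+\kappa)(F-F^\star)$. For quadratic instances we may therefore assume

$$\varepsilon=\tfrac12\|v\|^2,\qquad\Psi_i(v)=\tfrac12\langle a_i,v\rangle^2,\qquad\tfrac12\|v\|^2\le(1+\kappa)\Phi(v)\ \text{ on }\operatorname{range}(A).\tag{6}$$

In this form $\Psi_i$ and $T_i$ are the same in every epoch.

### A.2 Sorted Sweeps

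Fix functions $\Psi_1,\dots,\Psi_m$ as above, their sum $\Phi$, and a starting vector. Draw independent labels $\xi_i\in\{0,\dots,M-1\}$ with $\Pr(\xi_i=q)=p_q>0$.

Perform $k$ sweeps, each applying every $T_i$ once. The order of each sweep is the stable sort of $1,\dots,m$ by some fixed function of the label, which may depend on the sweep. The last sweep sorts by the label itself.

Let $P$ be the expected total gain of all sweeps. Let $v_q$ be the state in the last sweep just before run $q$, with $v_M$ the final state. Put $z_q=\mathbb Ev_q$.

**Lemma 1.** With $\eta_q=p_q/(1+m^2p_q^2)$,

$$\mathbb E\|v_q-z_q\|^2\le4kP\quad(0\le q\le M),\qquad\qquad\sum_{q<M}\eta_q\Phi(z_q)\le22kP.$$

The proof uses the replace-one coupling from algorithmic stability [10]. Stability arguments were applied to random orders in [11].

*Proof.* Let $\ell_j$ be the total length of the $k$ steps made by coordinate $j$. By (3) and Cauchy–Schwarz, $\sum_j\mathbb E\ell_j^2\le2kP$.

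Let $v_{q,i}$ be the state in the last sweep after all $j$ with $(\xi_j,j)$ lexicographically smaller than $(q,i)$. Thus $v_{q,1}=v_q$.

Replace one label $\xi_j$ by an independent copy, and mark the resulting process by primes. Up to the moment $(q,i)$, the two processes apply the same maps in the same order, apart from the occurrences of $T_j$. Common maps do not increase the distance between the states. An occurrence of $T_j$ increases it by at most its step length. Therefore

$$\|v_{q,i}-v'_{q,i}\|\le\ell_j+\ell'_j.\tag{7}$$

The Efron–Stein inequality now gives

$$\mathbb E\|v_q-z_q\|^2\le\tfrac12\sum_j\mathbb E(\ell_j+\ell_j')^2\le4kP.$$

For the second claim, put $z_{q,i}=\mathbb Ev_{q,i}$ and $\tilde z_{q,i}=\mathbb E[v_{q,i}\mid\xi_i=q]$. The gain of coordinate $i$ in the last sweep is $\Psi_i(v_{\xi_i,i})$. By Jensen's inequality,

$$\sum_{q,i}p_q\Psi_i(\tilde z_{q,i})\le P.$$

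Apply (7) with $j=i$. The primed process is independent of $\xi_i$, so

$$\|\tilde z_{q,i}-z_{q,i}\|^2\le\mathbb E[(\ell_i+\ell_i')^2\mid\xi_i=q].$$

Weighted by $p_q$, these bounds sum to at most $8kP$. Using (4), we obtain

$$\sum_{q,i}p_q\Psi_i(z_{q,i})\le10kP.\tag{8}$$

It remains to control the drift inside a run. Let $d_j$ be the step of coordinate $j$ in the last sweep, and let $P_q$ be the expected gain of run $q$ in that sweep. Put $\delta_j=\mathbb E[d_j\mathbf 1\{\xi_j=q\}]$. Then $z_{q,i}-z_q=\sum_{j<i}\delta_ja_j$, and $\|\delta\|^2\le2p_qP_q$ by Cauchy–Schwarz and (3).

Let $L$ be the strictly lower triangular part of $(\langle a_i,a_j\rangle)_{i,j}$, so that $\|L\|\le m$. By (4),

$$\Phi(z_q)\le2\sum_i\Psi_i(z_{q,i})+\|L\delta\|^2\le2\sum_i\Psi_i(z_{q,i})+2m^2p_qP_q.$$

Multiply by $\eta_q$ and sum over $q$. Since $\eta_q\le p_q$ and $\eta_qm^2p_q\le1$, inequality (8) bounds the result by $20kP+2P$. ∎

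### A.3 One Batch

**Lemma 2.** Let $B=1$, and let the keys be independent with probabilities $0<p_0\le\dots\le p_{M-1}$. Put $\eta=\sum_qp_q/(1+n^2p_q^2)\le1$. Then

$$\mathbb E\,\varepsilon^{(T)}\le2\Big(1-\frac{\eta}{9000(1+\kappa)}\Big)^T\varepsilon^{(0)}.$$

*Proof.* For the analysis we maintain a reference point $w$. At the start of an epoch, with $v=A\alpha$, define

$$H=\Phi_\alpha(w)+4\|v-w\|^2.$$

*Step 1: $H$ controls the suboptimality.* For any $d\in\mathbb R^n$, combine the definition of $\Phi_\alpha$ with $\frac12\|w-v\|^2\ge\langle w-v,Ad\rangle-\frac12\|Ad\|^2$. This gives

$$H\ge F(\alpha)-F(\alpha+d)-\tfrac12\|d\|^2.$$

Take $d=t(\alpha^\star-\alpha)$, with $\alpha^\star$ the nearest minimizer and $t=1/(2(1+\kappa))$. Convexity and (2) yield

$$H\ge(t-\kappa t^2)\varepsilon\ge\frac{\varepsilon}{4(1+\kappa)}.\tag{9}$$

*Step 2: changing the model.* Suppose the epoch ends at $\alpha^+$, with $v^+=A\alpha^+$ and total gain $\Delta$. We claim that for every vector $u$,

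$$\Phi_{\alpha^+}(u)\le2\Phi_\alpha(u)+\tfrac12\|v-u\|^2.\tag{10}$$

Put $h_i(t)=g_i(t)+t\langle a_i,u\rangle$ and $e_i(s)=\min_t\{h_i(t)+\frac12(t-s)^2\}$. Then $\Phi_\alpha(u)=\sum_i[h_i(\alpha_i)-e_i(\alpha_i)]$, and likewise for $\alpha^+$. Direct expansion gives

$$\sum_i[h_i(\alpha_i^+)-h_i(\alpha_i)]=-\Delta+\tfrac12\|v-u\|^2-\tfrac12\|v^+-u\|^2.$$

The function $e_i$ is convex, with derivative $-d_i(u)$ at $\alpha_i$. Hence, by (3),

$$\sum_i[e_i(\alpha_i)-e_i(\alpha_i^+)]\le\sum_id_i(u)(\alpha_i^+-\alpha_i)\le\Phi_\alpha(u)+\Delta.$$

Adding the last two displays proves (10).

*Step 3: the next reference point.* Condition on the past and apply Lemma 1 with $k=1$ and $m=n$. Call run $q$ early if $p_0+\dots+p_{q-1}\le\frac14$.

The early runs form a prefix of total probability at least $\frac14$. Since $\eta_q/p_q$ is nonincreasing, their weights $\eta_q$ sum to at least $\eta/4$. Some early $q$ therefore satisfies $\Phi_\alpha(z_q)\le88P/\eta$. Set $w^+=z_q$.

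Each coordinate precedes run $q$ with probability at most $\frac14$. By (5) and Jensen's inequality,

$$\|w^+-w\|^2\le\|v-w\|^2+\tfrac12\Phi_\alpha(w).$$

Consequently $\|w^+-v\|^2\le2\|w^+-w\|^2+2\|v-w\|^2\le H$. Inequality (10) then gives

$$\Phi_{\alpha^+}(w^+)\le2\Phi_\alpha(w^+)+H/2.$$

Applying (5) from run $q$ onward, together with the variance bound of Lemma 1, gives

$$\mathbb E\|v^+-w^+\|^2\le4P+2\Phi_\alpha(w^+).$$

Altogether,

$$\mathbb EH^+\le H/2+10\Phi_\alpha(w^+)+16P\le H/2+900P/\eta.$$

*Step 4: the potential.* Let $\Lambda=\varepsilon+\eta H/900$. Since $\mathbb E\varepsilon^+=\varepsilon-P$, we have $\mathbb E\Lambda^+\le\Lambda-\eta H/1800$. By (9), $\Lambda\le5(1+\kappa)H$. Thus $\Lambda$ contracts in expectation at the stated rate.

Initially choose $w=A\alpha^\star$. For $u=w$, the optimality conditions say that $\alpha_i^\star$ minimizes $h_i$. Hence

$$0\le\Phi_\alpha(w)\le\sum_i[h_i(\alpha_i)-h_i(\alpha_i^\star)]=\varepsilon^{(0)}-\tfrac12\|v-w\|^2.$$

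So initially $H\le8\varepsilon^{(0)}$ and $\Lambda\le2\varepsilon^{(0)}$. ∎

Uniform keys have $1/\eta=1+n^2/4^b$, which proves the upper bound of Theorem 1. The skewed keys have nondecreasing probabilities and $\eta\ge(2^b-1)/(2n)\ge2^b/(4n)$, which proves Theorem 3(b).

**Remark 1.** In the definition of $\eta$, the number $n$ serves only as a bound on $\|L\|$. For unit columns, $\|L\|\le\frac12\log_2(2n)\|A\|^2$; see [3, Eq. (3)]. On a given instance with one batch, $\log_2\|A\|^2+\log_2\log_2(2n)$ bits therefore suffice for a constant slowdown.

### A.4 Streamed Batches

*Proof of the upper bound in Theorem 2.* Use the form (6) and put $\omega=1+m/2^b$. Let $u_j$ be the state at the start of batch $j$, and let $\Phi_j$ be the sum of the $\Psi_i$ in that batch.

Condition on $u_j$, and let $P_j$ be the conditional expected gain of the batch. By Lemma 1, the mean $z^j=\mathbb Ev_q$ at the start of some run satisfies $\Phi_j(z^j)\le22\omega^2P_j$. For any random subset $J$ of the batch, Cauchy–Schwarz gives

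$$\Big|\mathbb E\sum_{i\in J}d_i\langle a_i,z^j\rangle\Big|\le2\sqrt{P_j\Phi_j(z^j)}\le10\omega P_j.\tag{11}$$

Every step lowers $\frac12\|v\|^2$ by its gain, and $\mathbb E\|v_q\|^2-\|z^j\|^2\le4P_j$ by Lemma 1. Apply (11) first to the coordinates before run $q$, and then to the remaining ones:

$$\|u_j-z^j\|^2=\|u_j\|^2-\|z^j\|^2+2\langle z^j-u_j,z^j\rangle\le6P_j+20\omega P_j,$$

$$\mathbb E\|u_{j+1}-z^j\|^2=\mathbb E\|u_{j+1}\|^2-\|z^j\|^2-2\langle\mathbb Eu_{j+1}-z^j,z^j\rangle\le4P_j+20\omega P_j.$$

Now condition only on $u_1$, and let $P=\sum_j\mathbb EP_j$ be the expected gain of the epoch. The path $u_1,z^1,u_2,\dots,z^B$ has fewer than $2B$ segments, and their expected squared lengths sum to at most $50\omega P$. Hence $\mathbb E\|z^j-u_1\|^2\le100B\omega P$ for every $j$.

By (4) and $\omega\le nB$,

$$\Phi(u_1)\le\sum_j\mathbb E\big[2\Phi_j(z^j)+m\|z^j-u_1\|^2\big]\le(44\omega^2+100nB\omega)P\le144\,nB\omega P.$$

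Since $nB\omega=nB+n^2/2^b$, the last inequality in (6) gives

$$P\ge\frac{\varepsilon}{144(1+\kappa)(nB+n^2/2^b)}.\qquad∎$$

### A.5 In-Place Sorting

*Proof of Theorem 4.* Use the form (6) and put $k=\lceil(\log_2n)/b\rceil$. Condition on the state and order at the start of a block of $k$ epochs, and number the coordinates in that order.

Let $\xi_i$ be the concatenation of the next $k$ keys of coordinate $i$, with the latest key most significant. By stability, the order in epoch $e$ of the block is the stable sort by $\xi_i\bmod2^{eb}$. Thus Lemma 1 applies with uniform labels and $M=2^{kb}\ge n$.

In this case $\sum_q\eta_q\ge\frac12$, so some $q$ has $\Phi(z_q)\le44kP$. The suboptimality $\varepsilon^+$ at the end of the block satisfies

$$\mathbb E\varepsilon^+\le\tfrac12\mathbb E\|v_q\|^2\le(1+\kappa)\Phi(z_q)+2kP\le46k(1+\kappa)P.$$

Since $P=\varepsilon-\mathbb E\varepsilon^+$, each block multiplies the expected suboptimality by at most $1-1/(47k(1+\kappa))$. Apply this to $\lfloor T/k\rfloor$ blocks. The remaining epochs cannot increase $F$, and the rounding is absorbed by the factor 2 in Definition 1. ∎

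## Appendix B: Lower Bounds

Write $M=2^b$. Suppose an instance satisfies $\mathbb E\varepsilon^{(T)}\ge c_0\lambda^{2T}$ for all $T$, with some $c_0>0$ and $0<\lambda<1$. Letting $T\to\infty$ in Definition 1 gives

$$S_{\rm quad}\ge\frac1{2(1+\kappa)\ln(1/\lambda)}\tag{12}$$

whenever the instance is quadratic.

### B.1 Lifting an Inconsistent System

Consider hyperplanes $\langle\nu_i,y\rangle=s_i$ in $\mathbb R^r$, for $i=1,\dots,n$, whose unit normals span $\mathbb R^r$. Assume that their misfit is positive:

$$\Gamma=\min_y\tfrac12\sum_i(\langle\nu_i,y\rangle-s_i)^2>0.$$

Processing a batch means projecting onto its hyperplanes in a random order. The *cost* is half the sum of the squared step lengths. We assume that the orders are independent across batches and epochs, with the same laws in every epoch.

**Lemma 3.** Suppose there are points $y_1,\dots,y_B$, with $y_{B+1}=y_1$, such that batch $j$ started at $y_j$ has mean endpoint $y_{j+1}$. Let $c_j$ be its expected cost, and $V_j$ the expected squared distance of its endpoint from $y_{j+1}$. Then

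$$S_{\rm quad}\ge\frac{\Gamma}{\sum_j(c_j+V_j/2)}.$$

*Proof.* For small $h>0$ take

$$a_i=\frac{(\nu_i,-hs_i)}{\sqrt{1+h^2s_i^2}},\qquad F(\alpha)=\tfrac12\|A\alpha\|^2.$$

If $\hat y$ attains $\Gamma$, then

$$\sum_i(\langle\nu_i,y\rangle-hs_it)^2=\sum_i\langle\nu_i,y-ht\hat y\rangle^2+2h^2t^2\Gamma.$$

Since the normals span $\mathbb R^r$, the right side is at least $(2\Gamma-o(1))h^2(\|y\|^2+t^2)$ as $h\to0$, uniformly in $(y,t)$. So $A$ has full row rank, and (2) holds with $1/\kappa=(2\Gamma-o(1))h^2$.

Write the shared vector as $v=(hy,t)$ and put $r_i=\langle\nu_i,y\rangle-s_it$. Updating coordinate $i$ maps

$$y\mapsto y-\frac{r_i\nu_i}{1+h^2s_i^2},\qquad t\mapsto t+\frac{h^2s_ir_i}{1+h^2s_i^2}.$$

Let $N_h$ be the mean epoch matrix in the variables $(y,t)$. It is continuous at $h=0$, where the updates on the slice $t=1$ are the projections onto the given hyperplanes.

The matrix $N_0$ is block triangular. Its $y$-block has norm less than one, because it averages products of orthogonal projections whose normals span $\mathbb R^r$. Hence 1 is a simple eigenvalue of $N_0$, with eigenvector $(y_1,1)$. For small $h$, the matrix $N_h$ therefore has a real eigenvalue $\lambda\to1$, with an eigenvector $(y(h),1)\to(y_1,1)$. Reading off the last coordinate gives

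$$\lambda=1+h^2\,\mathbb E\sum_is_ir_i+o(h^2),$$

where the $r_i$ are the residuals met during one epoch of the $h=0$ process started at $y_1$.

A projection $y\mapsto y^+$ satisfies $s_ir_i=\frac12(\|y\|^2-\|y^+\|^2)-\frac12r_i^2$. For a fixed order, the sum of the $s_ir_i$ over batch $j$ is an affine function of the batch's starting point. That point has mean $y_j$ and is independent of the order. The batch therefore contributes, in expectation,

$$\tfrac12\big(\|y_j\|^2-\|y_{j+1}\|^2-V_j\big)-c_j.$$

The norms telescope, so $\lambda=1-h^2\sum_j(c_j+V_j/2)+o(h^2)$.

Start at $v=(hy(h),1)$. Jensen's inequality gives $\mathbb E\varepsilon^{(T)}\ge\lambda^{2T}\varepsilon^{(0)}$. Apply (12) and let $h\to0$. ∎

*Proof of Theorem 3(a).* Take $r=1$, $\nu_i=1$ and $s_i=i/n$. Then $\Gamma=(n^2-1)/(24n)\ge n/32$. Let $y_1\in[0,1]$ be the mean of the last value visited.

Within a run the values increase, so the squared steps between them sum to at most one. The step into a run also has length at most one. Thus $c_1\le\min\{M,n\}$, and $V_1\le\frac14$. Lemma 3 gives the claim. ∎

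*Proof of the bound $nB/(8\pi^2)$ in Theorem 2.* Take $r=1$, $\nu_i=1$ and $s_i=\cos(2\pi j/B)$ for all $i$ in batch $j$. Put $y_j=\cos(2\pi(j-1)/B)$. Then $\Gamma\ge n/4$, $c_j\le2\pi^2/B^2$ and $V_j=0$. Apply Lemma 3. ∎

### B.2 The Conveyor

To complete Theorem 2, we prove $S_{\rm quad}\ge cn^2/M$ for $B\ge3$. If $m<CM$, this follows from the preceding bound, because $n^2/M=nBm/M$. Assume from now on that $m\ge CM$, with $C$ sufficiently large.

*One batch.* Put $\rho=1/(100\sqrt M)$ and $\sigma=100/\sqrt M$, so that $\rho\sigma=1/M$. For a phase $\theta$, consider the line in $\mathbb R^2$ with

$$\nu=(\cos\varphi,\sin\varphi),\qquad\varphi=\rho\cos\theta,\qquad s=\sigma\sin\theta.$$

The batch consists of the lines with phases $2\pi i/m$, for $i=1,\dots,m$. Start at the origin, which lies on the line of phase zero.

*The phases advance in small steps.* Coordinate $i$ occupies the slot $\xi_im+i$ among the slots $1,\dots,Mm$. Let $k_1<\dots<k_m$ be the occupied slots, and put $k_0=0$ and $k_{m+1}=Mm$. The line visited at step $t$ has phase $\theta_t=2\pi k_t/m$.

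An interval of $g$ slots, of which $g_i$ belong to coordinate $i$, is empty with probability $\prod_i(1-g_i/M)\le e^{-g/M}$. The expected number of empty intervals is thus at most $Mm\sum_{g\ge1}e^{-g/M}\le M^2m$.

A gap $G_t=k_t-k_{t-1}$ contains $G_t(G_t-1)/2$ empty intervals, and $\sum_tG_t=Mm$. Hence $\mathbb E\sum_tG_t^2\le3M^2m$. With $\Delta_t=\theta_t-\theta_{t-1}$, we get

$$\sum_{t=1}^{m+1}\Delta_t=2\pi M,\qquad\mathbb E\sum_{t=1}^{m+1}\Delta_t^2\le12\pi^2M^2/m.\tag{13}$$

*The cost is small.* Index the lines by their time of visit. Write the point after step $t$ as $s_t\nu_t+\tau_t\nu_t^\perp$, where $\nu^\perp=(-\sin\varphi,\cos\varphi)$ and $\tau_0=0$. Put $\chi_t=\varphi_t-\varphi_{t-1}$, so that $|\chi_t|\le\rho\Delta_t$. Projection preserves the component along the new line, which gives

$$\tau_t=\tau_{t-1}\cos\chi_t-s_{t-1}\sin\chi_t.\tag{14}$$

In particular $|\tau_t|\le\rho\sigma\sum_t\Delta_t=2\pi$. The length of step $t$ is

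$$|s_{t-1}\cos\chi_t+\tau_{t-1}\sin\chi_t-s_t|=O(\Delta_t/\sqrt M).$$

By (13), the expected cost is $c_1=O(M/m)$. The projections are the maps $T_i$ for $\Psi_i(y)=\frac12(\langle\nu_i,y\rangle-s_i)^2$, so Lemma 1 gives $V_1\le4c_1$.

*The displacement is large.* From (14),

$$\tau_t-\tau_{t-1}=-s_{t-1}\chi_t+O(\Delta_t^2/M)=\frac1M\int_{\theta_{t-1}}^{\theta_t}\sin^2\theta\,d\theta+O(\Delta_t^2/M).$$

The integral of $\sin^2$ over $[0,2\pi M]$ is $\pi M$, and its integral over $[\theta_m,2\pi M]$ is at most $\Delta_{m+1}^2$. Summing and using (13) gives $\mathbb E\tau_m=\pi+O(M/m)$.

The endpoint differs from $(0,\tau_m)$ by at most $\sigma\Delta_{m+1}+2\pi\rho$. Its mean $u$ therefore satisfies

$$\|u-(0,\pi)\|\le2\pi/100+O(\sqrt{M/m})\le0.1.$$

*Closing the loop.* Put $\beta=\cot(\pi/B)$, which is at least $B/6$ for $B\ge3$, and let

$$o=\tfrac12u+\tfrac12\beta\,(u_2,-u_1).$$

This is the center of a regular $B$-gon with side $[0,u]$. Let $R$ be the rotation about $o$ that takes $0$ to $u$. It has order $B$.

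Let batch $j$ be the image of the conveyor under $R^{j-1}$, and put $y_j=R^{j-1}(0)$. The normals span the plane, the points $y_j$ have the property required in Lemma 3, and $\sum_j(c_j+V_j/2)=O(BM/m)$.

The sum of squared distances to all $n$ lines is convex and invariant under $R$, so it is minimized at $o$. Each normal of the first batch has $|\varphi|\le0.01$. Hence $|\langle\nu_i,u\rangle|\le0.14$ and $\langle\nu_i,(u_2,-u_1)\rangle\ge3$, which gives

$$\langle\nu_i,o\rangle\ge1.5\beta-0.07\ge B/6.$$

The offsets $s_i$ in that batch sum to zero. The signed distances $\langle\nu_i,o\rangle-s_i$ therefore average at least $B/6$, and so $\Gamma\ge nB^2/72$. Lemma 3 yields

$$S_{\rm quad}\ge c\,\frac{nB^2}{BM/m}=c\,\frac{n^2}{M}.\qquad∎$$

### B.3 Ridge Regression with One Batch

*Proof of the lower bound in Theorem 1.* Theorem 3(a), whose proof also covers $b=0$, gives $S_{\rm quad}\ge1/36$. It remains to treat $n\ge CM$, with $C$ sufficiently large.

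Take $F(\alpha)=\frac12(\sum_i\alpha_i)^2+\frac\mu2\|\alpha\|^2$, so that $\kappa=1/\mu$. Put $h=1/(1+\kappa)$ and $u=-\mu^{-1}\sum_i\alpha_i$. An update of coordinate $i$ reads

$$\alpha_i^+=(1-h)\alpha_i+hu,\qquad u^+=\alpha_i^+.$$

Regard this as a linear map on all of $\mathbb R^{n+1}$. It conserves $\sum_i\alpha_i+\mu u$, and the actual states are those for which this quantity vanishes.

Let $N_h$ be the mean epoch matrix, and let $l$ be the probability vector of the last coordinate visited. Then $N_0(\alpha,u)=(\alpha,l^\top\alpha)$ is a projection. On its range, parametrized by $\alpha$, the matrix $N_0\,(\partial_hN_h|_{h=0})\,N_0$ equals $W-I$, where

$$W_{ij}=\Pr(j\text{ immediately precedes }i)+\Pr(i\text{ is first})\Pr(j\text{ is last}).$$

First-order perturbation of a semisimple eigenvalue [12] shows that each eigenvalue $\zeta$ of $W$ gives an eigenvalue $\lambda=1+h(\zeta-1)+o(h)$ of $N_h$.

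The matrix $W$ is doubly stochastic. Its row $i$ is the law of the predecessor of $i$ in the second of two consecutive, independent epochs. Lay out the slots of these epochs in one sequence, as in B.2. The $n-1$ slots before that of $i$ belong to $i-1,\dots,i-(n-1)$ modulo $n$, and they are occupied independently with probability $1/M$. Thus

$$W_{i,i-g}\ge M^{-1}(1-1/M)^{g-1}\qquad(1\le g\le n-1).$$

Let $Z$ be the cyclic shift with $Z_{i,i-1}=1$, and put

$$W_0=\sum_{g\ge1}M^{-1}(1-1/M)^{g-1}Z^g.$$

Subtracting the first $n-1$ terms of this series from either $W$ or $W_0$ leaves a nonnegative matrix whose row and column sums are $(1-1/M)^{n-1}$. Hence $\|W-W_0\|\le2e^{-(n-1)/M}$.

The matrix $W_0$ is normal, with eigenvalues

$$\zeta_k=\frac1{1+M(e^{2\pi\mathrm ik/n}-1)},\qquad k=0,\dots,n-1.$$

We have $\zeta_1=1+O(M/n)$ and $\operatorname{Re}\zeta_1\ge1-O(M^2/n^2)$. For $k\ne1$, we have $|1/\zeta_k-1/\zeta_1|\ge4M/n$, and therefore $|\zeta_k-\zeta_1|\ge M/n$.

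For large $C$, the perturbation $2e^{-(n-1)/M}$ is at most $M^2/n^2$, which is much smaller than this separation. By the Bauer–Fike theorem and continuity of eigenvalues along the segment from $W_0$ to $W$, the matrix $W$ has an eigenvalue $\zeta$ within $M^2/n^2$ of $\zeta_1$. In particular $\zeta\ne1$ and $\operatorname{Re}\zeta\ge1-O(M^2/n^2)$.

For small $h$, the corresponding eigenvalue of $N_h$ satisfies $\lambda\ne1$ and

$$|\lambda|\ge1-O(hM^2/n^2)-o(h).$$

Since $\lambda\ne1$, the conserved quantity vanishes on its eigenvector. A nonzero real or imaginary part of that eigenvector is therefore an actual starting state, and its mean trajectory has norm at least a constant times $|\lambda|^T$. Strong convexity gives

$$\mathbb E\varepsilon^{(T)}\ge\tfrac\mu2\|\mathbb E\alpha^{(T)}\|^2\ge c_0|\lambda|^{2T}$$

for some $c_0>0$. Applying (12) and letting $h\to0$ proves $S_{\rm quad}\ge cn^2/M^2$. ∎
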